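\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}
\title{\bf The number of models in a reference measure for singular stochastic optimal control with model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Necessary conditions for robust stochastic optimal controls are stated through a reference measure on the set of models. We ask how many models such a measure needs in order to certify optimality within $\varepsilon$. The control region is compact and convex, the ambiguity set is weakly compact and convex, and the coefficients obey bounds that are uniform over the models. Their dependence on time is only measurable, and the costs need not be convex. We prove that $\exp(C\varepsilon^{-5})$ models always suffice, with $C$ independent of the parameter space and of the ambiguity set. If the diffusion term does not contain the control, the worst-case number has the Monte Carlo order $\varepsilon^{-2}$. If it does, that order is false. For every small $\varepsilon$ we construct a finite family of two-dimensional systems with a singular optimal control for which $c(\varepsilon\log(1/\varepsilon))^{-\kappa}$ models are needed, however they are chosen and weighted. Here $\kappa=\log2/\log(5/4)=3.106\ldots$. The construction uses one controlled martingale to move $2^l$ models to prescribed positions modulo a lattice, in time of order $l(5/4)^l$. The exact order for controlled diffusion terms is left open.
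\end{abstract}

\noindent{\bf AMS subject classifications}. 93E20, 60H10, 90C15, 90C47

\medskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Singular control, Reference measure, Sample average approximation, Walsh functions

\section{Introduction}

The stochastic maximum principle \cite{Peng} selects candidates for optimality by maximizing a Hamiltonian. At a singular control the first two derivatives of the function to be maximized vanish, and further tests are required. Pointwise second-order conditions were obtained by Tang \cite{Tang} for uncontrolled diffusion terms, and by Zhang and Zhang \cite{ZZ} for controlled ones.

These works treat a single known system. In the formulation of Hu and Wang \cite{HW}, one control acts on a family of systems
\begin{equation}\label{state}
\left\{\begin{aligned}
&\dif x_\gamma(t)=b_\gamma(t,x_\gamma(t),u(t))\dif t+\sigma_\gamma(t,x_\gamma(t),u(t))\dif W(t),\quad t\in[0,T],\\
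&x_\gamma(0)=x_0,
\end{aligned}\right.
\end{equation}
indexed by the models $\gamma\in\Gamma$. Following Jing \cite{Jing}, we write
\[
\J(u;\gamma)=\E\Big[\int_0^Tf_\gamma(t,x_\gamma(t),u(t))\dif t+h_\gamma(x_\gamma(T))\Big],\qquad
J(u;\lambda)=\int_\Gamma\J(u;\gamma)\lambda(\dif\gamma).
\]
Given an ambiguity set $\Lambda$ of probability measures on $\Gamma$, the problem is to minimize
\begin{equation}\label{cost}
J(u)=\sup_{\lambda\in\Lambda}J(u;\lambda).
\end{equation}
Jing studies singular optimal controls of this problem. The pointwise second-order conditions of \cite{Jing} are integrals over $\Gamma$ against one reference measure $\lambda^*\in\Lambda$. That measure comes from a compactness argument, and it may charge infinitely many models. The finite approximations used in \cite{Jing} rely on a partition of unity, so their size depends on $\Gamma$ and on a modulus of continuity in $\gamma$.

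This paper asks how many models are really needed. Let $\mathsf N(\varepsilon)$ be the least number of atoms of a measure that can replace $\lambda^*$ with error $\varepsilon$ (Definition \ref{defN}). \emph{Is $\mathsf N(\varepsilon)$ bounded independently of $\Gamma$ and $\Lambda$? If so, is the bound of the Monte Carlo order $\varepsilon^{-2}$?}

We work under essentially the assumptions of \cite{Jing}, with a compact control region; see (A1)--(A4) below. The answer to the first question is yes. The answer to the second depends on whether the control enters the diffusion term. Up to constants, the largest possible value of $\mathsf N(\varepsilon)$ satisfies the following bounds, where $\kappa=\log2/\log(5/4)>3.1$.
\begin{center}
\begin{tabular}{l|c|c}
 & lower bound & upper bound\\ \hline
$\sigma$ independent of $u$ & $\varepsilon^{-2}$ & $\varepsilon^{-2}$\\
$\sigma$ depending on $u$ & $(\varepsilon\log(1/\varepsilon))^{-\kappa}$ & $\exp(C\varepsilon^{-5})$
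\end{tabular}
\end{center}
The upper bounds are achieved by independent sampling. The lower bounds hold for every choice of models and weights, and they occur at singular optimal controls. They are worst-case statements: the family of models depends on $\varepsilon$, while the dimensions and the bounds on the coefficients do not.

Replacing a measure by a sample has been studied mostly for ordinary differential equations. Phelps, Royset and Gong \cite{PRG} proved consistency. Melnikov and Milz \cite{MM} obtained the rate $N^{-1/2}$ for control-affine systems with a strongly convex control cost, by confining all critical points to a compact set. Further statistical and asymptotic results are in \cite{AMS,JM1}. In convex geometry, the order $\varepsilon^{-2}$ is that of Maurey's lemma \cite{Pisier} and of the Helly theorem without dimension \cite{ABMT}. Related limit theorems concern particles sharing a control adapted to a common noise \cite{BT}, and laws of large numbers that are uniform over drifts \cite{Holding}. Javeed and Milz \cite{JM2} find rates slower than $N^{-1/2}$ when the \emph{noise} is sampled, because of its dimension. Here the noise is one-dimensional and all expectations are exact. We know of no earlier bound for \eqref{state}--\eqref{cost} that is independent of $\Gamma$, and of no earlier example in which control of the diffusion term destroys the Monte Carlo rate in the number of models.

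We end the introduction with some remarks on the methods. For uncontrolled diffusion terms, we remove the noise with stochastic flows and apply Gaussian comparison path by path. The comparison step is a form of vector contraction \cite{Maurer}, and the flows are restarted along a greedy partition as in \cite{CLL}. A controlled It\^o integral cannot be removed in this way. For the general upper bound we use instead an Euler scheme with band-limited noise, which reduces the problem to exponential martingales.

The lower bound rests on Lemma \ref{steer}. It carries out the nearest-plane rounding of Babai and Klein \cite{Babai,Klein} with a stopped Brownian motion, in the spirit of the random walks of discrepancy theory \cite{LM}. The rounding uses the triangular relation between monomials and Walsh functions, which is familiar from Reed--Muller and polar codes \cite{Arikan}. To our knowledge, its use in a control problem is new.

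The paper is arranged as follows. Section \ref{secpre} collects probabilistic tools. Section \ref{secmain} gives the assumptions and the main results, and Section \ref{secex} contains an example. The upper bounds are proved in Section \ref{secup} and the main lower bound in Section \ref{seclow}. The appendix proves that a reference measure exists.

\subsection*{Notations}
$W$ is a one-dimensional standard Brownian motion, and $\{\F_t\}$ is its augmented natural filtration. States take values in $\R^n$ and controls in $U\subset\R^m$. The set $\U$ of admissible controls consists of all progressively measurable $U$-valued processes, and $\|u\|_2^2=\E\int_0^T|u|^2\dif t$. The closed ball of radius $R$ about the origin is $B_R$. For a $C^2$ map $F$ we put $\|F\|_R=\sup_{B_R}(|F|+|DF|+|D^2F|)$, with operator norms. The letters $r_j$ denote independent uniform signs, and $g_j$ independent standard Gaussian variables or vectors. Both are independent of $W$. The constant $C$ may change from line to line. It depends only on $n,m,T,x_0,U$ and the constant $L$ in (A3), and $C_p$ may also depend on $p$.

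\section{Preliminaries in Gaussian comparison and stochastic flows}\label{secpre}

The first two lemmas can be found in \cite[Chapters 3, 4 and 6]{LT}.

\begin{lem}[Sudakov--Fernique]\label{SF}
Let $(X_\alpha)$ and $(Y_\alpha)$ be centered Gaussian families with the same finite index set. If $\E|X_\alpha-X_{\alpha'}|^2\le\E|Y_\alpha-Y_{\alpha'}|^2$ for all $\alpha,\alpha'$, then $\E\max_\alpha X_\alpha\le\E\max_\alpha Y_\alpha$.
\end{lem}

\begin{lem}[Symmetrization]\label{sym}
Let $F$ range over a countable, uniformly bounded family of measurable functions. Let $\gamma_1,\dots,\gamma_N$ be independent with law $\lambda$, and independent of the $r_j$ and $g_j$. Then
\[
\E\sup_F\Big|\frac1N\sum_jF(\gamma_j)-\int F\dif\lambda\Big|
\le\frac2N\E\sup_F\Big|\sum_jr_jF(\gamma_j)\Big|
\le\frac{\sqrt{2\pi}}N\E\sup_F\Big|\sum_jg_jF(\gamma_j)\Big|.
\]
\end{lem}

\begin{lem}\label{flow}
Let $\sigma(t,x)$ be Borel and $C^2$ in $x$. Suppose that $\sigma,D\sigma,D^2\sigma$ and the Lipschitz constant of $D^2\sigma$ in $x$ are bounded by $L$. Let $\tau\le T$ be a stopping time, and consider
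\[
\dif\phi_t(z)=\sigma(t,\phi_t(z))\dif W(t),\quad t\in[\tau,T],\qquad\phi_\tau(z)=z.
\]
There is a version for which $\phi,D\phi,D^2\phi$ are continuous in $(t,z)$. For $p>n+2$, $R\ge1$ and $\delta>0$,
\begin{equation}\label{flowest}
\E\Big[\sup_{\tau\le t\le(\tau+\delta)\wedge T}\|\phi_t-\mathrm{id}\|_R^p\ \Big|\ \F_\tau\Big]\le C_pR^n\delta^{p/2}.
\end{equation}
If $z(\cdot)$ is adapted and absolutely continuous, then
\begin{equation}\label{IW}
\dif\big[\phi_t(z(t))\big]=\sigma(t,\phi_t(z(t)))\dif W(t)+D\phi_t(z(t))\dot z(t)\dif t.
\end{equation}
\end{lem}

\begin{proof}
The regularity and the It\^o--Wentzell formula \eqref{IW} are \cite[Theorems 4.6.5 and 3.3.1]{Kunita}, applied to the coefficient $1_{\{t>\tau\}}\sigma$.

Put $\Theta_t(z)=(\phi_t(z)-z,D\phi_t(z)-I,D^2\phi_t(z))$. By the differentiated equations, $\Theta(z)$ is an It\^o integral starting at $\tau$. Conditionally on $\F_\tau$, its integrand is bounded and Lipschitz in $z$ in $L^p$, with constant $C_p$. This follows from the Burkholder--Davis--Gundy and Gronwall inequalities. Hence the conditional $p$-th moments of
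\[
\sup_t|\Theta_t(z)|\quad\text{and}\quad|z-z'|^{-1}\sup_t|\Theta_t(z)-\Theta_t(z')|,
\]
with suprema over the interval in \eqref{flowest}, are at most $C_p\delta^{p/2}$. Apply Kolmogorov's criterion on each of the $O(R^n)$ unit cubes covering $B_R$.
\end{proof}

\section{Formulation and main results}\label{secmain}

We impose the following assumptions.
\begin{description}
\item[(A1)] $U$ is nonempty, compact and convex.
\item[(A2)] $\Gamma$ is a Polish space, and $\Lambda$ is a nonempty, weakly compact, convex set of probability measures on $\Gamma$.
\item[(A3)] The functions $b_\gamma,\sigma_\gamma,f_\gamma,h_\gamma$ are Borel, and $C^2$ in $(x,u)$. There is $L>0$ such that, uniformly in $\gamma$ and $t$:

(i) $b_\gamma,\sigma_\gamma$ and their first and second derivatives in $(x,u)$ are bounded by $L$;

(ii) $f_\gamma,h_\gamma$ are bounded by $L(1+|x|^2)$, their gradients by $L(1+|x|)$, and their Hessians by $L$;

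(iii) the Hessians of $b_\gamma,\sigma_\gamma,f_\gamma$ are $L$-Lipschitz in $(x,u)$.
\item[(A4)] For each $u\in\U$, the map $\gamma\mapsto\J(u;\gamma)$ is continuous.
\end{description}
For compact $U$, these follow from (H1)--(H4) of \cite{Jing}. We read the Lipschitz condition on $b,\sigma$ there as a condition in $(x,u)$, as the examples of that paper require. No modulus of continuity for (A4) will be used.

The standard estimates for \eqref{state} give
\begin{equation}\label{basic}
|\J(u;\gamma)|\le C,\qquad|\J(u;\gamma)-\J(u';\gamma)|\le C\|u-u'\|_2.
\end{equation}
Since $\U$ is separable, suprema over $\U$ can be taken over a fixed countable set.

Let $H_\gamma=\langle p,b_\gamma\rangle+\langle q,\sigma_\gamma\rangle-f_\gamma$. Along a control $\bar u$ with states $\bar x_\gamma$, the adjoint equations are, with $\gamma$ suppressed and $(p,q)=(P_1,Q_1)$,
\begin{align*}
\dif P_1&=-H_x\dif t+Q_1\dif W,\\
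\dif P_2&=-\big[b_x^\top P_2+P_2b_x+\sigma_x^\top P_2\sigma_x+\sigma_x^\top Q_2+Q_2\sigma_x+H_{xx}\big]\dif t+Q_2\dif W,
\end{align*}
with $P_1(T)=-h_x(\bar x(T))$ and $P_2(T)=-h_{xx}(\bar x(T))$.

\begin{defi}[\cite{Jing}]\label{defsing}
The control $\bar u$ is singular if, for every $\lambda\in\Lambda$ with $J(\bar u;\lambda)=J(\bar u)$, the $\lambda$-integrals of $H_u$ and of $H_{uu}+\sigma_u^\top P_2\sigma_u$ vanish a.e.\ in $[0,T]\times\Omega$.
\end{defi}

The next proposition follows from a randomization argument of Pfeiffer \cite[Lemma 8]{Pfeiffer}. It is only our starting point, and its proof is in the appendix.

\begin{prop}\label{ref}
Under \emph{(A1)--(A4)}, there is $\lambda^*\in\Lambda$ with $\inf_uJ(u;\lambda^*)=\inf_uJ(u)$. Consequently every optimal control $\bar u$ satisfies
\begin{equation}\label{saddle}
J(\bar u;\lambda^*)=J(\bar u)\le J(u;\lambda^*)\qquad\forall u\in\U.
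\end{equation}
\end{prop}

We call a measure satisfying \eqref{saddle} a reference measure. It certifies that $\bar u$ is optimal, since $J(u)\ge J(u;\lambda^*)$.

\begin{defi}\label{defN}
Let $\bar u$ be optimal. A probability measure $\mu$ on $\Gamma$ is an $\varepsilon$-reference measure for $\bar u$ if
\[
J(\bar u;\mu)\le J(\bar u)+\varepsilon,\qquad J(u;\mu)\ge J(\bar u)-\varepsilon\quad\forall u\in\U.
\]
We denote by $\mathsf N(\varepsilon)$ the least $N$ for which such a measure is supported on $N$ points.
\end{defi}

We do not require $\mu\in\Lambda$, because $\Lambda$ may contain no discrete measure. For a probability measure $\lambda$ on $\Gamma$, let $\lambda_N$ be the empirical measure of $N$ independent samples from $\lambda$, and put
\[
\mathsf E_N(\lambda)=\E\sup_{u\in\U}|J(u;\lambda_N)-J(u;\lambda)|.
\]
Our first main result bounds this quantity independently of $\Gamma$ and $\lambda$.

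\begin{thm}\label{up}
Assume \emph{(A1)--(A4)}. Let $\lambda$ be any probability measure on $\Gamma$, and let $N\ge2$.

\emph{(i)} $\mathsf E_N(\lambda)\le C(\log N)^{-1/5}$.

\emph{(ii)} If no $\sigma_\gamma$ depends on $u$, then $\mathsf E_N(\lambda)\le CN^{-1/2}$.
\end{thm}

\begin{cor}\label{corup}
Assume \emph{(A1)--(A4)} and let $0<\varepsilon<1$. There is an integer $N\le\exp(C\varepsilon^{-5})$ with the following properties. If no $\sigma_\gamma$ depends on $u$, one can take $N\le C\varepsilon^{-2}$.

\emph{(a)} $\mathsf N(\varepsilon)\le N$ for every optimal control.

\emph{(b)} Let $a\in\R$. If every set of at most $N$ models admits a common control with cost at most $a$ in each of them, then $\inf_uJ(u)\le a+\varepsilon$.
\end{cor}

\begin{proof}
Choose $N$ so that $\mathsf E_N(\lambda^*)\le\varepsilon$. Some realization $\mu$ of $\lambda^*_N$ then satisfies $\sup_u|J(u;\mu)-J(u;\lambda^*)|\le\varepsilon$. Now (a) follows from \eqref{saddle}. For (b), note that $\inf_uJ(u)=\inf_uJ(u;\lambda^*)\le\inf_uJ(u;\mu)+\varepsilon\le a+\varepsilon$.
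\end{proof}

Section \ref{secex} shows that the order $\varepsilon^{-2}$ cannot be lowered. The second main result shows that it fails once the diffusion term is controlled. Put
\[
\kappa=\frac{\log2}{\log(5/4)}=3.106\ldots.
\]

\begin{thm}\label{low}
There are absolute constants $L,c>0$ with the following property. For every $N\ge2$ there is a problem satisfying \emph{(A1)--(A4)}, with
\[
n=2,\quad m=1,\quad T=5,\quad x_0=0,\quad U=[-1,1],
\]
with $\Gamma$ finite and $\Lambda$ the set of all probability measures on $\Gamma$, such that:

\emph{(a)} $\bar u\equiv0$ is a singular optimal control, $J(\bar u)=0$, and the uniform measure is a reference measure;

\emph{(b)} for every set $A$ of at most $N$ models there is $u\in\U$ with
\[
\J(u;\gamma)\le-\frac{c}{N^{1/\kappa}\log N}\qquad\forall\gamma\in A.
\]
In this problem $f_\gamma=0$, and $b_\gamma,\sigma_\gamma$ are linear in $u$ and independent of $x$. If the third derivatives of $h_\gamma$ are also required to be bounded by $L$, the statement holds with the bound $-c(N^{1/\kappa}\log N)^{-3/2}$ in \emph{(b)}.
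\end{thm}

Both exponents, $1/\kappa=0.321\ldots$ and $3/(2\kappa)=0.482\ldots$, are below $1/2$. Thus no rule with $N$ nodes and probability weights, random or not, recovers the optimal value at the Monte Carlo rate uniformly over the class.

\begin{cor}\label{corlow}
There is an absolute constant $c'>0$ such that, for all small $\varepsilon$, one of the problems of Theorem \ref{low} has $\mathsf N(\varepsilon)\ge c'(\varepsilon\log(1/\varepsilon))^{-\kappa}$ at its singular optimal control $\bar u\equiv0$.
\end{cor}

\begin{proof}
Take $N=\lfloor c'(\varepsilon\log(1/\varepsilon))^{-\kappa}\rfloor$. For small $c'$, the bound in Theorem \ref{low}(b) is less than $-\varepsilon$. Hence no measure with at most $N$ atoms is an $\varepsilon$-reference measure.
\end{proof}

\begin{rem}
The adjoint processes vanish in the problems of Theorem \ref{low}. So the monotonicity condition and the Malliavin regularity assumed in \cite[(H5), (H6)]{Jing} hold there, and they do not restore the order $\varepsilon^{-2}$.
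\end{rem}

\begin{rem}
The upper bounds fail for unbounded $U$, which \cite{Jing} allows. Take $U=\R$, $T=1$, $|\Gamma|=2N$ and $b=\sigma=h=0$. Assign distinct positive integers $j_A$ to the $N$-element subsets $A\subset\Gamma$, and put
\[
f_\gamma(u)=\sum_A\big(1-2\cdot1_A(\gamma)\big)\vartheta(u-j_A),
\]
where $\vartheta$ is a fixed smooth function supported in $(-\frac12,\frac12)$ with $\vartheta(0)=1$. Since $\sum_\gamma f_\gamma=0$, the control $0$ is optimal when $\Lambda$ contains all probability measures. The control $j_A$ has cost $-1$ in every model of $A$. So $\mathsf N(1/2)>N$, with $N$ arbitrary.
\end{rem}

\begin{rem}
We do not claim that $\kappa$ or the exponent $5$ is optimal. We do not know whether $\mathsf N(\varepsilon)$ has a polynomial upper bound for controlled diffusion terms. We also do not know whether the Monte Carlo rate can fail when the data have bounded derivatives of all orders in $(x,u)$.
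\end{rem}

\section{Motivating example}\label{secex}

We first show that a singular optimal control can need of order $\varepsilon^{-2}$ models even without noise. Let $n=m=T=1$, $U=[-1,1]$ and $\Gamma=\{1,\dots,2N\}$, and let $\Lambda$ contain all probability measures. Let $\rho_\gamma$ be the $\gamma$-th Rademacher function on $[0,1]$, and let $\bar\rho$ be the mean of $\rho_1,\dots,\rho_{2N}$. Take
\[
b_\gamma=\sigma_\gamma=h_\gamma=0,\qquad f_\gamma(t,u)=(\rho_\gamma(t)-\bar\rho(t))u^3.
\]
The costs sum to zero, so $J(u)\ge0=J(0)$ and $\bar u\equiv0$ is optimal. The adjoint processes vanish and $f_u=f_{uu}=0$ at $u=0$, so $\bar u$ is singular.

Suppose that $\mu$ has at most $N$ atoms, and put $a_\gamma=\mu(\{\gamma\})-1/(2N)$. Then $\sum_\gamma a_\gamma^2\ge1/(4N)$, and Khintchine's inequality gives
\[
\inf_uJ(u;\mu)=-\int_0^1\Big|\sum_\gamma a_\gamma\rho_\gamma(t)\Big|\dif t\le-\frac1{\sqrt3}\Big(\sum_\gamma a_\gamma^2\Big)^{1/2}\le-\frac1{\sqrt{12N}}.
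\]
Hence $\mathsf N(\varepsilon)>N$ whenever $\varepsilon<(12N)^{-1/2}$. This proves that Theorem \ref{up}(ii) and the corresponding part of Corollary \ref{corup} are sharp.

The extra power of a controlled diffusion term is already visible with two models. Let $\dif y_\pm=s_\pm(t)u(t)\dif W(t)$, and suppose that we want $y_\pm\in\theta_\pm+\Z$. The control switches the noise on and off. First take $(s_+,s_-)=(1,-1)$, and stop when $y_+-y_-\in\theta_+-\theta_-+\Z$. For this, $W$ has to hit a grid of spacing $1/2$, which takes time on the scale $1/4$. Then take $(s_+,s_-)=(1,1)$, and stop when $y_+\in\theta_++\Z$. This leaves the difference unchanged and takes time on the scale $1$. So two models cost $5/4$ units of time, and not $2$. Lemma \ref{steer} iterates this saving.

\section{The proof of Theorem \ref{up}}\label{secup}

Fix models $\gamma_1,\dots,\gamma_N$, and write the subscript $j$ for $\gamma_j$. By Lemma \ref{sym}, it suffices to estimate $\E\sup_u|\sum_jr_j\J(u;\gamma_j)|$, or its Gaussian analogue, uniformly in these models.

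\begin{proof}[The proof of Theorem \ref{up}(i)]
Fix an integer $K\ge2$, and put $t_k=kT/K$, $R=\sqrt K$ and $d=n+1$.

\textbf{Step 1:} We approximate the cost of one model. Choose a $K^{-1/2}$-net $U_K\subset U$ with $|U_K|\le CK^{m/2}$. By \eqref{basic}, rounding a control to $U_K$ changes every cost by at most $CK^{-1/2}$. From now on controls take values in $U_K$.

Add the running cost as a coordinate. For $\mathbf x=(x,x^0)\in\R^d$, put $\mathbf b=(b,f)$, $\boldsymbol\sigma=(\sigma,0)$ and $\mathbf h(\mathbf x)=h(x)+x^0$. Define, with versions continuous in $\mathbf x$,
\[
\Delta_k(\mathbf x)=\int_{t_{k-1}}^{t_k}\mathbf b(t,x,u(t))\dif t+\int_{t_{k-1}}^{t_k}\boldsymbol\sigma(t,x,u(t))\dif W(t).
\]
Fix an even Schwartz probability density $\psi$ on $\R^d$ whose Fourier transform is supported in $B_1$. For instance, normalize the square of the Fourier transform of a real even bump function with small support. Let $\eta_1,\dots,\eta_K$ be independent with density $\psi$, and independent of $W$. Set
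\[
X_0=\mathbf x_0:=(x_0,0),\qquad X_k=X_{k-1}+\Delta_k(X_{k-1})+K^{-1}\eta_k.
\]
This Euler scheme freezes only the state, so its analysis needs no regularity in time. The added noise is centered and has total variance $O(1/K)$. By Gronwall's inequality, the first $n$ coordinates of $X_{k-1}$ lie within $CK^{-1/2}$ in $L^2$ of $x(t)$, for $t\in[t_{k-1},t_k]$; the same holds for $X_K$ and $x(T)$. Also $\E\max_k|X_k|^p\le C_p$ for every $p\ge1$. With (A3)(ii), this yields
\begin{equation}\label{euler}
|\J(u;\gamma)-\J_K(u;\gamma)|\le CK^{-1/2},\qquad
\J_K(u;\gamma):=\E\big[\mathbf h(X_K)1_{\{X_1,\dots,X_K\in B_R\}}\big].
\end{equation}

\textbf{Step 2:} We write $\J_K$ as a mixture of exponentials. Given $W$, the vector $(X_1,\dots,X_K)$ has the density
\[
\prod_{k=1}^KK^d\psi\big(K(\mathbf x_k-\mathbf x_{k-1}-\Delta_k(\mathbf x_{k-1}))\big).
\]
Apply Fourier inversion to each factor. The frequencies $\zeta_k$ lie in $B_K$, and $|\hat\psi|\le1$. We obtain
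\begin{equation}\label{mix}
\J_K(u;\gamma_j)=\int_{(B_R)^K\times(B_K)^K}a_j(\mathbf x,\zeta)\,\E\exp\Big(\mathrm i\sum_{k=1}^K\zeta_k\cdot\Delta_{j,k}(\mathbf x_{k-1})\Big)\dif\mathbf x\,\dif\zeta.
\end{equation}
Here $a_j$ does not depend on $u$, and $|a_j|\le\sup_{B_R}|\mathbf h_j|\le CK$. The domain of integration has volume at most $\exp(CK\log K)$.

Fix $(\mathbf x,\zeta)$. Let $Z_j(t)$ be the exponential in \eqref{mix} with all integrals stopped at time $t$. Then $Z_j(0)=1$, $|Z_j|=1$ and
\[
\dif Z_j(t)=Z_j(t)\big[\mathfrak a_j(t,u(t))\dif t+\mathfrak b_j(t,u(t))\dif W(t)\big].
\]
On $[t_{k-1},t_k)$ the coefficients are $\mathfrak b_j=\mathrm i\zeta_k\cdot\boldsymbol\sigma_j$ and $\mathfrak a_j=\mathrm i\zeta_k\cdot\mathbf b_j+\frac12\mathfrak b_j^2$, evaluated at the state $\mathbf x_{k-1}$. They are \emph{deterministic} functions of $(t,u)$. Since $|f_j|\le CK$ at these states, $|\mathfrak b_j|\le CK$ and $|\mathfrak a_j|\le CK^2$.

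\textbf{Step 3:} For each sign vector $r=(r_1,\dots,r_N)$ choose an arbitrary control $u^r$, and use it to define the $Z_j$. Put $p=2+\log|U_K|$ and
\[
\varrho(t)=\sup\Big\{\Big\|\sum_jr_jc_jZ_j(t)\Big\|_{L^p}:\ c_j\in\mathbb C,\ |c_j|\le1\Big\}.
\]
The $L^p$ norm is taken over both $r$ and $W$, and the $c_j$ are deterministic. Khintchine's inequality gives $\varrho(0)\le C\sqrt{pN}$.

Fix such $c_j$, let $S=\sum_jr_jc_jZ_j$, and write $\dif S=\mathfrak A\,\dif t+\mathfrak B\,\dif W$. Then
\[
|\mathfrak B(t)|^p\le\sum_{v\in U_K}\Big|\sum_jr_jc_j\mathfrak b_j(t,v)Z_j(t)\Big|^p.
\]
As $|U_K|^{1/p}\le e$, it follows that $\|\mathfrak B(t)\|_{L^p}\le CK\varrho(t)$. In the same way, $\|\mathfrak A(t)\|_{L^p}\le CK^2\varrho(t)$. It\^o's formula and H\"older's inequality now give
\begin{align*}
\E|S(t)|^p&\le\varrho(0)^p+\int_0^t\E\big(p|S|^{p-1}|\mathfrak A|+p^2|S|^{p-2}|\mathfrak B|^2\big)\dif s\\
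&\le\varrho(0)^p+Cp^2K^2\int_0^t\varrho(s)^p\dif s.
\end{align*}
Take the supremum over the $c_j$ and apply Gronwall's inequality. This gives $\varrho(T)\le C\sqrt{pN}\exp(CpK^2)$, uniformly in $(\mathbf x,\zeta)$.

The controls $u^r$ were arbitrary, and $p\le C\log K$. So \eqref{euler} and \eqref{mix} imply
\[
\frac1N\E\sup_u\Big|\sum_jr_j\J(u;\gamma_j)\Big|\le CK^{-1/2}+\exp(CK^2\log K)N^{-1/2}.
\]
Take $K=\lceil(\log N)^{2/5}\rceil$. For $N\ge C$ the last term is at most $N^{-1/4}$, and (i) follows. Smaller $N$ are covered by \eqref{basic}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{up}(ii)]
In Steps 1 and 2 we consider one model.

\textbf{Step 1:} We construct a random partition that does not depend on the control. Put $R_k=1+|x_0|+k(2LT+1)$ and $\tau_0=0$. Let $\phi^k$ be the flow of Lemma \ref{flow} started at $\tau_k$, and define
\[
\tau_{k+1}=T\wedge\inf\big\{t\ge\tau_k:\|\phi^k_t-\mathrm{id}\|_{R_{k+1}}\ge\tfrac12\big\},\qquad\nu=\min\{k:\tau_k=T\}.
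\]
Fix $q\ge1$. For $k<q$, let $D_k$ be the event that $\tau_{k+1}<T$ and $\tau_{k+1}-\tau_k\le2T/q$. It belongs to $\F_{\tau_{k+1}}$. By \eqref{flowest} with $p=2n+4$,
\[
\PP(D_k\mid\F_{\tau_k})\le CR_q^nq^{-n-2}\le Cq^{-2}.
\]
If $\nu>q$, at least $q/2$ of these $q$ events occur. Sum over the possible index sets and condition successively. For large $q$ this gives $\PP(\nu>q)\le2^q(Cq^{-2})^{q/2}$. Therefore
\begin{equation}\label{numom}
\E\,16^\nu\le C.
\end{equation}

\textbf{Step 2:} We remove the noise. Let $u\in\U$ have the state $x$. On $[\tau_k,\tau_{k+1})$ solve
\[
\dot z=\big(D\phi^k_t(z)\big)^{-1}b\big(t,\phi^k_t(z),u(t)\big),\qquad z(\tau_k)=x(\tau_k),
\]
and put $z(T)=x(T)$. On $B_{R_{k+1}}\times U$, the right side is bounded by $2L$ and is $C$-Lipschitz in $(z,u)$.

Suppose that $|x(\tau_k)|\le R_k$. Then $z$ stays in $B_{R_k+2LT}$. By \eqref{IW} and uniqueness for \eqref{state}, we have $x(t)=\phi^k_t(z(t))$ on this interval. Hence $|x(t)|\le R_{k+1}$, up to and including $\tau_{k+1}$. By induction this holds for every $k<\nu$.

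Now let $\delta$ denote the difference between the quantities attached to two controls. The maps $\phi^k_t$ are $2$-Lipschitz on $B_{R_{k+1}}$, and $R_\nu\le C2^\nu$. So, almost surely, we have
\begin{equation}\label{dz}
|\delta\dot z(t)|\le C(|\delta z(t)|+|\delta u(t)|)\ \text{ a.e.},\qquad|\delta z(\tau_k)|\le2|\delta z(\tau_k-)|\quad(1\le k\le\nu),
\end{equation}
and
\begin{equation}\label{df}
|\delta f(t)|\le C2^\nu(|\delta z(t)|+|\delta u(t)|),\qquad|\delta h|\le C2^\nu|\delta z(T)|.
\end{equation}

\textbf{Step 3:} Return to the $N$ models, with partitions $(\tau_{j,k})_{k\le\nu_j}$. Take finitely many controls $u^\alpha$, with corresponding paths $z_j^\alpha$. Fix the Brownian path, and let $\E_g$ be the expectation over the Gaussian variables. Put
\[
w_j(t)=2^{\nu_j+\#\{k\le\nu_j:\ \tau_{j,k}>t\}},\qquad\bar w=\Big(\sum_j16^{\nu_j}\Big)^{1/2},
\]
so that $2^{\nu_j}\le w_j\le4^{\nu_j}$. With Gaussian vectors $g_j\in\R^n$, define
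\[
G(t)=\E_g\max_\alpha\sum_jw_j(t)\langle g_j,z_j^\alpha(t)\rangle.
\]
Then $G(0)=0$. At a partition point of model $j$, the weight $w_j$ is halved and $|\delta z_j|$ at most doubles. Lemma \ref{SF} therefore gives $G(t)\le G(t-)$ at all partition points.

Between these points the weights are constant, and \eqref{dz} gives
\[
\sum_jw_j^2|\delta\dot z_j|^2\le C\Big(\sum_jw_j^2|\delta z_j|^2+\bar w^2|\delta u|^2\Big).
\]
Let $g_0$ be an independent Gaussian vector in $\R^m$. By Lemma \ref{SF},
\[
\E_g\max_\alpha\sum_jw_j\langle g_j,\dot z_j^\alpha(t)\rangle\le C\Big(G(t)+\bar w\,\E_g\max_{v\in U}\langle g_0,v\rangle\Big)\le C(G(t)+\bar w).
\]
Hence $G(t)\le C\int_0^t(G(s)+\bar w)\dif s$, and Gronwall's inequality yields $G\le C\bar w$.

Apply the same comparison to \eqref{df}, for each $t$ and for the terminal cost, now with scalar $g_j$. After integration in time we obtain
\[
\E_g\max_\alpha\sum_jg_j\Big[\int_0^Tf_j(t,x_j^\alpha(t),u^\alpha(t))\dif t+h_j(x_j^\alpha(T))\Big]\le C\bar w.
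\]
Take the expectation over $W$ and use \eqref{numom}. This gives $\E\max_\alpha\sum_jg_j\J(u^\alpha;\gamma_j)\le C\sqrt N$. The bound does not depend on the number of controls, so it holds for the supremum over $\U$. Finally, by symmetry, for any fixed $u_0\in\U$,
\[
\E\sup_u\Big|\sum_jg_j\J(u;\gamma_j)\Big|\le\E\Big|\sum_jg_j\J(u_0;\gamma_j)\Big|+2\,\E\sup_u\sum_jg_j\J(u;\gamma_j)\le C\sqrt N.
\]
Lemma \ref{sym} completes the proof.
\end{proof}

\section{The proof of Theorem \ref{low}}\label{seclow}

Fix an integer $l\ge1$, and put
\begin{equation}\label{xi}
\mathcal C=\{0,1\}^l,\qquad K=2^l,\qquad\xi=\big((l+5)(5/4)^l\big)^{1/2}.
\end{equation}

\subsection{Technical lemmas}

The first lemma moves $K$ coordinates to arbitrary targets modulo $\Z$. Each coordinate has variance at most $\xi^2$, which is of order $K^{1/\kappa}\log K$.

\begin{lem}\label{steer}
There is a deterministic step function $s:[0,1)\to\{-1,1\}^{\mathcal C}$ with the following property. For every $\theta\in\R^{\mathcal C}$ there is a progressively measurable $u$ with values in $\{0,1\}$ such that
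\[
\PP\Big(\xi\int_0^1s(t)u(t)\dif W(t)\in\theta+\Z^{\mathcal C}\Big)\ge1-2^{-5}.
\]
\end{lem}

\begin{proof}
For $S\subset\{1,\dots,l\}$, define the Walsh function $\chi_S(a)=\prod_{i\in S}(2a_i-1)$ on $\mathcal C$. List the subsets as $S_1,\dots,S_K$ in order of nonincreasing size, and put
\[
V_k=\operatorname{span}\{\chi_{S_j}:j>k\},\qquad d_k=2^{-|S_k|}.
\]
Thus $V_0=\R^{\mathcal C}$ and $V_K=\{0\}$.

The function $d_k\chi_{S_k}(a)=\prod_{i\in S_k}(a_i-\frac12)$ is the integer-valued monomial $\prod_{i\in S_k}a_i$ plus a multilinear polynomial of lower degree. That polynomial belongs to $V_k$. Hence
\begin{equation}\label{tri}
d_k\chi_{S_k}\in\Z^{\mathcal C}+V_k.
\end{equation}
Moreover $\sum_kd_k^2=(1+\frac14)^l$. So we can divide $[0,1)$ into consecutive intervals $[t_{k-1},t_k)$ of length
\[
d_k^2(4/5)^l=(l+5)d_k^2/\xi^2.
\]
Let $s=\chi_{S_k}$ on the $k$-th interval.

Write $Y(t)=\xi\int_0^tsu\,\dif W$. We construct $u$ interval by interval. The aim is that, unless a failure has occurred,
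\begin{equation}\label{inv}
\theta-Y(t_k)=n_k+v_k,\qquad n_k\in\Z^{\mathcal C},\quad v_k\in V_k,
\end{equation}
with $\F_{t_k}$-measurable $n_k$ and $v_k$. This holds for $k=0$ with $n_0=0$.

Suppose it holds for $k-1$, and write $v_{k-1}=\beta\chi_{S_k}+v'$ with $v'\in V_k$. Let
\[
\tau=\inf\big\{t\ge t_{k-1}:\ \beta-\xi(W(t)-W(t_{k-1}))\in d_k\Z\big\}.
\]
Take $u=1$ on $[t_{k-1},\tau\wedge t_k)$, and $u=0$ on the rest of the interval. If $\tau>t_k$, declare a failure and take $u=0$ up to time $1$. Otherwise
\[
\theta-Y(t_k)=n_{k-1}+qd_k\chi_{S_k}+v'
\]
for some integer $q$, and \eqref{tri} gives \eqref{inv}.

Until $\tau$, the process $\beta-\xi(W(t)-W(t_{k-1}))$ stays in an interval of length $d_k$. Its increment over a time $d_k^2/\xi^2$ is Gaussian with variance $d_k^2$. So from any starting point, it is in that interval after this time with probability at most $1/\sqrt{2\pi}<1/2$. By the Markov property, step $k$ fails with probability at most $2^{-l-5}$. There are $2^l$ steps, so the total probability of failure is at most $2^{-5}$. If there is no failure, \eqref{inv} with $k=K$ is the assertion.
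\end{proof}

The second lemma provides a system of equations in which every small subsystem is solvable, while the whole system is far from solvable modulo $\Z$. Part (a) is the peeling argument used in perfect hashing \cite{MWHC}.

\begin{lem}\label{hash}
Let $M=3000K$ and $\Gamma=\{1,\dots,M\}$. There are maps $\pi_1,\dots,\pi_4:\Gamma\to\mathcal C$ and numbers $\varphi_\gamma\in[0,1)$ with the following properties. For $y=(y_1,\dots,y_4)\in(\R^{\mathcal C})^4$, write $\Pi_\gamma y=\sum_{j=1}^4y_j(\pi_j(\gamma))$.

\emph{(a)} If $A\subset\Gamma$ and $|A|\le10^{-5}K$, the map $y\mapsto(\Pi_\gamma y)_{\gamma\in A}$ is onto $\R^A$.

\emph{(b)} For every $y$, we have $\ \frac1M\sum_\gamma\cos2\pi(\Pi_\gamma y-\varphi_\gamma)\ge-\frac14$.
\end{lem}

\begin{proof}
Choose all values $\pi_j(\gamma)$ independently and uniformly. Call a nonempty set $A$ \emph{bad} if, for each $j$, every value of $\pi_j$ on $A$ is taken at least twice on $A$. A bad set has size $a\ge2$, and each $\pi_j(A)$ has at most $q=\lfloor a/2\rfloor$ points. For $a\le K$ and one index $j$, this has probability at most
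\[
\binom Kq\Big(\frac qK\Big)^a\le e^q\Big(\frac qK\Big)^{a-q}\le\Big(\frac{ea}{2K}\Big)^{a/2}.
\]
The expected number of bad sets of size at most $10^{-5}K$ is therefore at most
\[
\sum_{2\le a\le10^{-5}K}\Big(\frac{eM}a\Big)^a\Big(\frac{ea}{2K}\Big)^{2a}
=\sum_{2\le a\le10^{-5}K}\Big(\frac{750e^3a}K\Big)^a\le\sum_{a\ge2}6^{-a}<1.
\]
Fix maps for which there is no such set.

Now (a) follows by induction on $|A|$. Some $\gamma\in A$ and some $j$ satisfy $\pi_j(\gamma)\notin\pi_j(A\setminus\{\gamma\})$. Solve the equations for $A\setminus\{\gamma\}$ first. Then adjust $y_j(\pi_j(\gamma))$, which does not occur in them.

For (b), choose the $\varphi_\gamma$ independently and uniformly. For fixed $y$, the cosines are independent, centered and bounded by $1$. By Hoeffding's inequality, their mean is below $-1/8$ with probability at most $e^{-M/128}$. Modulo integers, there are $101^{4K}$ vectors $y$ with entries in $\frac1{101}\Z$. Since
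\[
101^{4K}e^{-M/128}\le e^{19K-23K}<1,
\]
some choice of the $\varphi_\gamma$ makes the mean at least $-1/8$ at all of these vectors. Rounding an arbitrary $y$ to this grid changes each cosine by at most $2\pi\cdot4/202<1/8$. This proves (b).
\end{proof}

\subsection{The proof of Theorem \ref{low}}

\begin{proof}[The proof of Theorem \ref{low}]
Given $N\ge2$, let $l$ be the least integer with $10^{-5}2^l\ge N$. Since $(5/4)^l=K^{1/\kappa}$, formula \eqref{xi} gives
\begin{equation}\label{xiN}
1\le\xi^2\le C_0N^{1/\kappa}\log N
\end{equation}
with an absolute constant $C_0$.

\textbf{Part 1:} We define the models. Take $s$ from Lemma \ref{steer}, and $\Gamma,\pi_j,\varphi_\gamma$ from Lemma \ref{hash}. For $t\in[j-1,j)$ with $1\le j\le4$, let $s_\gamma(t)$ be the coordinate $\pi_j(\gamma)$ of $s(t-j+1)$. Let $s_\gamma=0$ on $[4,5]$. The state $(y_\gamma,z)$ starts at the origin and solves
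\[
\dif y_\gamma(t)=s_\gamma(t)u(t)\dif W(t),\qquad\dif z(t)=1_{[4,5]}(t)u(t)\dif t.
\]
The costs are $f_\gamma=0$ and
\[
h_\gamma(y,z)=\xi^{-2}\sin^4\Big(\frac{\pi z}2\Big)\Big[\frac14+\cos2\pi(\xi y-\varphi_\gamma)\Big].
\]
As $\xi\ge1$, the function $h_\gamma$ and its first two derivatives are bounded by an absolute constant. Thus (A3) holds with an absolute $L$. The other assumptions are immediate, since $\Gamma$ is finite.

For any control, define the random vectors
\[
Y_j=\xi\int_{j-1}^js(t-j+1)u(t)\dif W(t)\in\R^{\mathcal C},\qquad Y=(Y_1,\dots,Y_4).
\]
Then
\begin{equation}\label{yPi}
\xi y_\gamma(5)=\Pi_\gamma Y\qquad\forall\gamma\in\Gamma.
\end{equation}

\textbf{Part 2:} We prove (a). The coordinate $z$ is the same in all models. So \eqref{yPi} and Lemma \ref{hash}(b) give $\sum_\gamma h_\gamma(y_\gamma(5),z(5))\ge0$ almost surely, for every control. If $\lambda^*$ is the uniform measure, it follows that
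\[
J(u)\ge J(u;\lambda^*)\ge0\qquad\forall u\in\U.
\]
For $\bar u\equiv0$ all states and all costs vanish. Hence $\bar u$ is optimal, and $\lambda^*$ satisfies \eqref{saddle}.

The gradient and the Hessian of $h_\gamma$ vanish at the origin, and $f_\gamma=0$. By uniqueness for the adjoint equations, $P_1,Q_1,P_2,Q_2$ all vanish. Both integrands in Definition \ref{defsing} are then zero for every $\gamma$, so $\bar u$ is singular.

\textbf{Part 3:} We prove (b). Let $|A|\le N$. By Lemma \ref{hash}(a), there is $\theta=(\theta_1,\dots,\theta_4)$ with
\[
\Pi_\gamma\theta=\varphi_\gamma+\tfrac12\qquad\forall\gamma\in A.
\]
On $[j-1,j)$ use the control of Lemma \ref{steer} for the target $\theta_j$ and the Brownian motion $W(j-1+\cdot)-W(j-1)$. On $[4,5]$ take $u=1$, so that $z(5)=1$.

With probability at least $7/8$, we have $Y_j\in\theta_j+\Z^{\mathcal C}$ for all four $j$. On this event, \eqref{yPi} shows that the cosine in $h_\gamma$ equals $-1$ for every $\gamma\in A$. Off this event it is at most $1$. Therefore
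\[
\J(u;\gamma)\le\xi^{-2}\Big(-\frac34\cdot\frac78+\frac54\cdot\frac18\Big)=-\frac1{2\xi^2}\qquad\forall\gamma\in A.
\]
Together with \eqref{xiN}, this proves (b).

For the last assertion, replace the factor $\xi^{-2}$ in $h_\gamma$ by $\xi^{-3}$. The third derivatives are then bounded by an absolute constant, and the same argument gives the bound $-1/(2\xi^3)$.
\end{proof}

\appendix
\section{The proof of Proposition \ref{ref}}

We adapt \cite[Lemma 8]{Pfeiffer} to coefficients that are only measurable in time. Let $u^1,\dots,u^k\in\U$, and let $(p_1,\dots,p_k)$ be a probability vector. We claim that
\begin{equation}\label{conv}
\inf_{u\in\U}\sup_{\gamma\in\Gamma}\Big|\J(u;\gamma)-\sum_ip_i\J(u^i;\gamma)\Big|=0.
\end{equation}

For $\delta>0$, let $\F^\delta_t$ be generated by $W(s)-W(\delta)$, $\delta\le s\le t$, and let it be trivial for $t\le\delta$. Let $u^i_\delta(t)$ be a progressively measurable version of $\E[u^i(t)\mid\F^\delta_t]$. It is $U$-valued by (A1). By martingale convergence, $\|u^i_\delta-u^i\|_2\to0$ as $\delta\to0$.

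Choose a partition $A_1,\dots,A_k\in\F_\delta$ of $\Omega$ with $\PP(A_i)=p_i$. Let $u$ be constant on $[0,\delta]$, and equal to $\sum_i1_{A_i}u^i_\delta$ afterwards. Let $\mathcal K_{i,\gamma}$ be the pathwise cost on $[\delta,T]$ of model $\gamma$, started from $x_0$ at time $\delta$ and driven by $u^i_\delta$. It is independent of $\F_\delta$. Every state moves by $O(\sqrt\delta)$ in $L^2$ during $[0,\delta]$. So, uniformly in $\gamma$,
\[
\J(u;\gamma)=\sum_ip_i\E\mathcal K_{i,\gamma}+O(\sqrt\delta),\qquad\J(u^i_\delta;\gamma)=\E\mathcal K_{i,\gamma}+O(\sqrt\delta).
\]
Letting $\delta\to0$ and using \eqref{basic} proves \eqref{conv}.

Put $V=\inf_uJ(u)$. By (A2), (A4) and \eqref{basic}, the set $\{(J(u^i;\lambda))_{i\le k}:\lambda\in\Lambda\}$ is compact and convex in $\R^k$. The finite-dimensional minimax theorem and \eqref{conv} give
\[
\max_{\lambda\in\Lambda}\min_{i\le k}J(u^i;\lambda)=\min_p\max_{\lambda\in\Lambda}\sum_ip_iJ(u^i;\lambda)\ge V.
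\]
Thus the closed sets $\{\lambda\in\Lambda:J(u;\lambda)\ge V\}$, $u\in\U$, have the finite intersection property. By compactness they have a common point $\lambda^*$. Since $J(u;\lambda^*)\le J(u)$ for all $u$, we get $\inf_uJ(u;\lambda^*)=V$, and \eqref{saddle} follows. \qed

\begin{thebibliography}{99}\small
\bibitem{ABMT} K. Adiprasito, I. B\'ar\'any, N. H. Mustafa and T. Terpai, Theorems of Carath\'eodory, Helly, and Tverberg without dimension, \emph{Discrete Comput. Geom.} 64 (2020).
\bibitem{Arikan} E. Ar{\i}kan, Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{AMS} M. S. Aronna, J. M. Machado and O. Sierra Fonseca, Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics, arXiv:2611.21831.
\bibitem{Babai} L. Babai, On Lov\'asz' lattice reduction and the nearest lattice point problem, \emph{Combinatorica} 6 (1986).
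\bibitem{BT} B. Bouchard and X. Tan, Limit theory for mean-field control problems with common noise adapted controls, arXiv:2509.14734.
\bibitem{CLL} T. Cass, C. Litterer and T. Lyons, Integrability and tail estimates for Gaussian rough differential equations, \emph{Ann. Probab.} 41 (2013).
\bibitem{Holding} T. Holding, Propagation of chaos for H\"older continuous interaction kernels via Glivenko--Cantelli, arXiv:1608.02877.
\bibitem{HW} M. Hu and F. Wang, Maximum principle for stochastic recursive optimal control problem under model uncertainty, \emph{SIAM J. Control Optim.} 58 (2020).
\bibitem{JM1} A. Javeed and J. Milz, Statistical inference for scenario-based dynamic optimization under uncertainty, arXiv:2607.14965.
\bibitem{JM2} A. Javeed and J. Milz, Sampling error in time-discretized stochastic optimal control, arXiv:2611.31632.
\bibitem{Jing} G. Jing, Robust pointwise second-order necessary conditions for singular stochastic optimal control with model uncertainty, arXiv:2403.15703.
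\bibitem{Klein} P. Klein, Finding the closest lattice vector when it's unusually close, \emph{Proc. 11th ACM--SIAM Symposium on Discrete Algorithms} (2000).
\bibitem{Kunita} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015).
\bibitem{MWHC} B. S. Majewski, N. C. Wormald, G. Havas and Z. J. Czech, A family of perfect hashing methods, \emph{Comput. J.} 39 (1996).
\bibitem{Maurer} A. Maurer, A vector-contraction inequality for Rademacher complexities, \emph{Algorithmic Learning Theory}, Springer, 2016.
\bibitem{MM} O. Melnikov and J. Milz, Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems, arXiv:2407.18182.
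\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990).
\bibitem{Pfeiffer} L. Pfeiffer, Optimality conditions in variational form for non-linear constrained stochastic control problems, arXiv:1802.03965.
\bibitem{PRG} C. Phelps, J. O. Royset and Q. Gong, Optimal control of uncertain systems using sample average approximations, \emph{SIAM J. Control Optim.} 54 (2016).
\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Tang} S. Tang, A second-order maximum principle for singular optimal stochastic controls, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010).
\bibitem{ZZ} H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part I: The case of convex control constraint, \emph{SIAM J. Control Optim.} 53 (2015).
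\end{thebibliography}
\end{document}
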